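\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,mathtools,amsthm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{problem}{Problem}[section]

\newcommand{\rbb}{\mathbb{R}}
\newcommand{\pbb}{\mathbb{P}}
\newcommand{\ebb}{\mathbb{E}}
\newcommand{\fcal}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\one}{\mathbf{1}}

\title{Conditioning infinite-dimensional diffusion processes\\ with one derivative}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A function-valued diffusion $X$ is conditioned on observations by reweighting its law with a positive martingale $h(t,X(t))$.
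\citet{baker2024} showed that the reweighting adds a score term to the drift.
Their proof rests on the infinite-dimensional versions of It\^o's formula and Girsanov's theorem.
This paper proves their theorem in full \textit{without either result}.
We write the martingale as a stochastic integral using the mean value theorem and the It\^o isometry, and then apply the product rule once to two scalar processes.
The second derivative of $h$ is never used.
With small changes, the argument also covers continuous mild solutions with state-dependent noise, and needs no time derivative of $h$.
\end{abstract}

\section{Introduction}

In finite dimensions, there is a familiar route to the stochastic differential equation (SDE) of a conditioned diffusion.
One expands the density process $Z(t)=h(t,X(t))$ by It\^o's formula, rewrites it as a stochastic exponential, and applies Girsanov's theorem.
\citet[Theorem 5.1]{baker2024} take this route for non-linear SDEs in a Hilbert space, and use the result to build bridges between shapes.
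There, most of the work lies inside the two quoted theorems.
The first also limits the result: it asks for two derivatives of $h$, although the conclusion contains one, and it asks for a strong solution.

We show that both theorems can be left out.
The effort in It\^o's formula goes into the second-order term, but $Z$ is assumed to be a martingale, so its drift is discarded as soon as it has been computed.
It is enough to subtract the expected stochastic integral from $Z$ and check that the difference has no quadratic variation.
This is a first-order estimate.
The exponential form of $Z$ is needed only to match the statement of Girsanov's theorem.
We instead multiply $Z$ by a bounded complex exponential of the shifted noise.
Two drift terms cancel, and what remains is the characteristic function of a Wiener process.

\section{Related work and contributions}

\subsection{Related work}

\citet{baker2024} combine the It\^o formula of \citet{brzezniak2008}, the Dol\'eans-Dade exponential, and the Girsanov theorem of \citet[Theorem 10.14]{daprato2014}.
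Their result is applied to generative models by \citet{baker2026}.
\citet{pieper2025} treat mild solutions with additive noise.
They follow the same route, after approximating the generator by Yosida's method and $h$ by exponential test functions.
See \citet{pieper2026} for generative models in that setting, and \citet{fuhrman2003} for an earlier treatment of conditioning through optimal control.

It is known that the martingale part of $h(t,X(t))$ can be identified from one derivative of $h$.
\citet{gozzi2006} prove this in finite dimensions using weak Dirichlet processes, and \citet{imkeller2012} compute a covariation of this kind directly along partitions.
In Hilbert space, \citet{fuhrman2002} use Malliavin calculus and differentiable coefficients.
\citet[Theorem 3.19]{fabbri2017a} obtain a general chain rule from a theory of covariations on tensor products.
Its application to mild solutions assumes that $\nabla h$ is continuous with values in the domain of the adjoint generator \citep{fabbri2017b}.
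We owe two ideas to this literature: first-order expansions suffice for covariations, and an increment that is known in advance does not contribute to them.
The identity in our Lemma~\ref{lem: integral} is therefore not new.
What we supply is a short direct proof of it.

Testing for Brownian motion with a complex exponential comes from the proof of L\'evy's characterisation by \citet{kunita1967}.
Exponential test functions and the product rule are also classical tools for changes of measure \citep[Chapter 6]{stroock1979}, \citep[Chapter VIII]{revuz1999}.
We use these ideas, but quote none of the theorems proved with them.

\subsection{Contributions}
\begin{enumerate}
\item We prove Theorem 5.1 of \citet{baker2024} using only the basic properties of the stochastic integral and scalar stochastic calculus.
\item We remove the assumption that $h$ has a second derivative.
\item We extend the proof to continuous mild solutions, with no time derivative of $h$ and no domain or growth condition on $\nabla h$. \citet{baker2024} name the restriction to strong solutions as a limitation of their proof.
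\end{enumerate}

\section{Problem Statement}

Let $H$ and $U$ be separable Hilbert spaces, and let $(\Omega,\fcal,\{\fcal_t\}_{t\le T},\pbb)$ be a filtered probability space.
We augment the filtration in the usual way, which preserves continuous martingales and Wiener processes.
Let $W$ be a $Q$-Wiener process on $U$, possibly cylindrical.
Write $U_0=Q^{1/2}(U)$, with its usual inner product $\langle\cdot,\cdot\rangle_0$.
We study the SDE
\begin{align}\label{eq: sde}
\mathrm{d}X(t)=[AX(t)+F(t,X(t))]\dd t+B(t,X(t))\dd W(t),\qquad X(0)=\xi_0\in H.
\end{align}
Here $A$ generates a strongly continuous semigroup $S$ on $H$, the map $F$ takes values in $H$, and $B$ takes values in the Hilbert--Schmidt operators $\HS(U_0,H)$.
As in \citet{baker2024}, the adjoint $B^*$ maps $H$ to $U_0$.

\begin{assumption}\label{a: strong}
$X$ is a strong solution of \eqref{eq: sde}.
That is, $X$ is continuous and adapted, the processes $f(t)\coloneqq AX(t)+F(t,X(t))$ and $b(t)\coloneqq B(t,X(t))$ are predictable, and almost surely
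\begin{align}\label{eq: strong}
\int_0^T\big(\|f\|+\|b\|_{\HS}^2\big)\dd s<\infty,\qquad
X(t)=\xi_0+\int_0^t f\dd s+\int_0^t b\dd W .
\end{align}
\end{assumption}

\begin{assumption}\label{a: h}
The function $h:[0,T]\times H\to\rbb_{>0}$ is continuous and has a continuous Fr\'echet gradient $\nabla h:[0,T]\times H\to H$ in its second argument.
The process $Z(t)\coloneqq h(t,X(t))$ is a martingale with $Z(0)=1$.
\end{assumption}

\begin{assumption}\label{a: time}
The derivative $\partial_t h$ exists and is continuous on $[0,T]\times H$.
\end{assumption}

All three assumptions are among the hypotheses of \citet[Theorem 5.1]{baker2024}.
We do not need uniqueness, the Markov property, or any bound on $h$ and its derivatives.

\begin{problem}\label{p: main}
Find the equation that $X$ satisfies under the measure $\mathrm{d}\widehat{\pbb}\coloneqq Z(T)\dd\pbb$.
\end{problem}

The answer involves the processes
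\begin{align}\label{eq: theta}
G(t)\coloneqq\nabla h(t,X(t)),\qquad
\theta(t)\coloneqq b(t)^*\nabla\log h(t,X(t))=\frac{b(t)^*G(t)}{Z(t)} .
\end{align}
Since $G$ and $1/Z$ have continuous paths, both $b^*G$ and $\theta$ lie in $L^2(0,T;U_0)$ almost surely.

\section{Background}\label{sec: background}

This section lists the facts from stochastic calculus that we use.

\subsection{Wiener processes and stochastic integrals}

We follow \citet[Chapter 4]{daprato2014} and \citet[Chapter 2]{prevot2007}.
A $Q$-Wiener process is specified by its coordinates $W_u$, $u\in U_0$.
These are real continuous adapted processes that start at zero, are linear in $u$, and satisfy
\begin{align}\label{eq: wiener}
\ebb\big[e^{i(W_u(t)-W_u(s))}\mid\fcal_s\big]=e^{-(t-s)\|u\|_0^2/2},\qquad s\le t .
\end{align}
Indeed, let $\{u_j\}$ be an orthonormal basis of $U_0$.
By linearity, \eqref{eq: wiener} makes the $W_{u_j}$ independent Brownian motions whose increments are jointly independent of the past, and $W=\sum_j W_{u_j}u_j$.
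The series converges in $U$ if $Q$ has finite trace, and in a larger space otherwise.

Let $H'$ be $H$ or $\rbb$.
An \emph{integrand} is a predictable $\HS(U_0,H')$-valued process $\Phi$ with $\int_0^T\|\Phi\|_{\HS}^2\dd s<\infty$ almost surely.
It is \emph{elementary} if it is a finite sum of terms $\one_{(r,r']}\,\zeta\,\langle u,\cdot\rangle_0$, with $u\in U_0$ and $\zeta$ a bounded $\fcal_r$-measurable element of $H'$.
Such a term has integral $\zeta\,(W_u(r')-W_u(r))$.
Every integrand is a limit of elementary ones in $L^2(0,T;\HS)$ in probability, and its integral is the limit in probability of their integrals.

The integral is a continuous local martingale and commutes with stopping.
Over an interval $(r,r']$, it commutes with fixed bounded operators and with inner products against $\fcal_r$-measurable vectors.
It satisfies the It\^o isometry
\begin{align*}
\ebb\Big\|\int_r^{r'}\Phi\dd W\Big\|^2=\ebb\int_r^{r'}\|\Phi\|_{\HS}^2\dd s
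\end{align*}
whenever the right-hand side is finite.
For $U_0$-valued $\phi$ and $\psi$, the real integrals $\int\langle\phi,\mathrm{d}W\rangle_0$ and $\int\langle\psi,\mathrm{d}W\rangle_0$ have covariation $\int\langle\phi,\psi\rangle_0\dd s$.

\subsection{Scalar local martingales}

For $n\ge1$, put $t_k=kT/n$, and write $\Delta_k$ for the increment of a process over $[t_k,t_{k+1}]$, $0\le k<n$.
If $N$ is a real continuous local martingale, then $\sum_k(\Delta_kN)^2$ converges in probability to the quadratic variation $[N](T)$.
If $[N](T)=0$, then $N$ is constant.
If the values of $N$ at stopping times are uniformly integrable, then $N$ is a martingale.
We also use the product rule and It\^o's formula for the scalar exponential.
See \citet[Chapter IV]{revuz1999} for all of these.

\section{Method}

We first solve Problem~\ref{p: main} for strong solutions, and then adapt the argument to mild solutions.

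\subsection{The $h$-transform for strong solutions}

\begin{theorem}\label{thm: main}
Under Assumptions~\ref{a: strong}--\ref{a: time}, $\widehat{\pbb}$ is a probability measure equivalent to $\pbb$, and
$\widehat{W}(t)\coloneqq W(t)-\int_0^t\theta\dd s$
is a $Q$-Wiener process for $\widehat{\pbb}$ and $\{\fcal_t\}$. Moreover,
\begin{align}\label{eq: conditioned}
\begin{split}
X(t)=\xi_0&+\int_0^t\big[AX(s)+F(s,X(s))\big]\dd s+\int_0^t B(s,X(s))\dd\widehat{W}(s)\\
&+\int_0^t B(s,X(s))B(s,X(s))^*\nabla\log h(s,X(s))\dd s .
\end{split}
\end{align}
\end{theorem}

\begin{proof}
The mean value theorem and the isometry show that $Z-\int\langle b^*G,\mathrm{d}W\rangle_0$ has zero quadratic variation, so $\mathrm{d}Z=Z\langle\theta,\mathrm{d}W\rangle_0$.
By the product rule, $Z(t)\exp(i\widehat{W}_u(t)+t\|u\|_0^2/2)$ is then a martingale for each $u\in U_0$.
This is \eqref{eq: wiener} for $\widehat{W}$ under $\widehat{\pbb}$.
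The complete proof is in Appendix~\ref{app: strong}.
\end{proof}

Table~\ref{tab: comparison} compares the two proofs.
Ours contains no Hessian, trace term or stochastic exponential of the score, and it does not call on L\'evy's characterisation or any version of Girsanov's theorem.

\begin{table}[ht]
\caption{The tools used at each stage of the two proofs.}
\label{tab: comparison}
\centering
\begin{tabular}{lll}
\toprule
Stage & \citet{baker2024} & This paper\\
\midrule
Identify $\mathrm{d}Z$ & It\^o's formula in Hilbert space & Mean value theorem, isometry\\
Rewrite $Z$ & Dol\'eans-Dade exponential & Not needed\\
Identify $\widehat{W}$ & Girsanov's theorem in Hilbert space & Scalar exponential, product rule\\
\midrule
Space derivatives of $h$ & Two & One\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The $h$-transform for mild solutions}

A mild solution need not be a semimartingale, so It\^o's formula does not apply to it directly.
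Our argument only looks at one small time step, and over such a step the action of the semigroup on the current state is known in advance.

\begin{theorem}\label{thm: mild}
Let $X$ be continuous and adapted.
Suppose that $f(t)\coloneqq F(t,X(t))$ and $b(t)\coloneqq B(t,X(t))$ are predictable, satisfy the integrability condition in \eqref{eq: strong}, and that for each $t$, almost surely,
\begin{align}\label{eq: mild}
X(t)=S(t)\xi_0+\int_0^tS(t-s)f(s)\dd s+\int_0^tS(t-s)b(s)\dd W(s).
\end{align}
Under Assumption~\ref{a: h}, $\widehat{W}$ is a $Q$-Wiener process for the probability measure $\widehat{\pbb}$, and \eqref{eq: mild} holds with $f$ replaced by $f+b\theta$ and $W$ replaced by $\widehat{W}$.
\end{theorem}

\begin{proof}
Apply the mean value theorem from the point $(t_{k+1},S(T/n)X(t_k))$ instead of $(t_k,X(t_k))$.
This adds a small $\fcal_{t_k}$-measurable term to each increment, which does not affect the quadratic variation.
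The complete proof is in Appendix~\ref{app: mild}.
\end{proof}

\section{Conclusion, limitations and future work}

We have derived the infinite-dimensional $h$-transform from one first-order estimate and one application of the product rule.
The proof gives the theorem of \citet{baker2024} under weaker hypotheses, and it extends to mild solutions.

As in the original theorem, the positivity and differentiability of $h$ are hypotheses, to be checked in each application.
We also keep the original requirement that $B$ is Hilbert--Schmidt.
This excludes space-time white noise, which \citet{pieper2025} allow in the additive case, so Theorem~\ref{thm: mild} does not contain their result.
It would be interesting to find an equally short argument when only $S(t)B$, $t>0$, is Hilbert--Schmidt.

\begin{thebibliography}{99}

\bibitem[Baker et~al.(2024)]{baker2024}
E.~L. Baker, G.~Yang, M.~L. Severinsen, C.~A. Hipsley, and S.~Sommer.
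Conditioning non-linear and infinite-dimensional diffusion processes.
In \emph{Advances in Neural Information Processing Systems}, 2024. arXiv:2402.01434.

\bibitem[Baker et~al.(2026)]{baker2026}
E.~L. Baker, A.~Denker, and J.~Frellsen.
Supervised guidance training for infinite-dimensional diffusion models.
In \emph{International Conference on Machine Learning}, 2026. arXiv:2601.20756.

\bibitem[Brze\'zniak et~al.(2008)]{brzezniak2008}
Z.~Brze\'zniak, J.~van Neerven, M.~Veraar, and L.~Weis.
It\^o's formula in UMD Banach spaces and regularity of solutions of the Zakai equation.
\emph{Journal of Differential Equations}, 245:30--58, 2008.

\bibitem[Da~Prato and Zabczyk(2014)]{daprato2014}
G.~Da~Prato and J.~Zabczyk.
\emph{Stochastic Equations in Infinite Dimensions}.
Cambridge University Press, second edition, 2014.

\bibitem[Fabbri and Russo(2017a)]{fabbri2017a}
G.~Fabbri and F.~Russo.
Infinite dimensional weak Dirichlet processes and convolution type processes.
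\emph{Stochastic Processes and their Applications}, 127:325--357, 2017. arXiv:1606.03828.

\bibitem[Fabbri and Russo(2017b)]{fabbri2017b}
G.~Fabbri and F.~Russo.
HJB equations in infinite dimension and optimal control of stochastic evolution equations via generalized Fukushima decomposition.
arXiv:1701.07992, 2017.

\bibitem[Fuhrman(2003)]{fuhrman2003}
M.~Fuhrman.
A class of stochastic optimal control problems in Hilbert spaces: BSDEs and optimal control laws, state constraints, conditioned processes.
\emph{Stochastic Processes and their Applications}, 108:263--298, 2003.

\bibitem[Fuhrman and Tessitore(2002)]{fuhrman2002}
M.~Fuhrman and G.~Tessitore.
Nonlinear Kolmogorov equations in infinite dimensional spaces: the backward stochastic differential equations approach and applications to optimal control.
\emph{Annals of Probability}, 30:1397--1465, 2002.

\bibitem[Gozzi and Russo(2006)]{gozzi2006}
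F.~Gozzi and F.~Russo.
Weak Dirichlet processes with a stochastic control perspective.
\emph{Stochastic Processes and their Applications}, 116:1563--1583, 2006.

\bibitem[Imkeller et~al.(2012)]{imkeller2012}
P.~Imkeller, A.~R\'eveillac, and A.~Richter.
Differentiability of quadratic BSDEs generated by continuous martingales.
\emph{Annals of Applied Probability}, 22:285--336, 2012. arXiv:0907.0941.

\bibitem[Kunita and Watanabe(1967)]{kunita1967}
H.~Kunita and S.~Watanabe.
On square integrable martingales.
\emph{Nagoya Mathematical Journal}, 30:209--245, 1967.

\bibitem[Pazy(1983)]{pazy1983}
A.~Pazy.
\emph{Semigroups of Linear Operators and Applications to Partial Differential Equations}.
Springer, 1983.

\bibitem[Pieper-Sethmacher and Paulin(2026)]{pieper2026}
T.~Pieper-Sethmacher and D.~Paulin.
Infinite-dimensional generative diffusions via Doob's h-transform.
In \emph{International Conference on Machine Learning}, 2026. arXiv:2602.06621.

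\bibitem[Pieper-Sethmacher et~al.(2025)]{pieper2025}
T.~Pieper-Sethmacher, F.~van~der Meulen, and A.~van~der Vaart.
On a class of exponential changes of measure for stochastic PDEs.
arXiv:2409.08057, version of February 2025.

\bibitem[Pr\'ev\^ot and R\"ockner(2007)]{prevot2007}
C.~Pr\'ev\^ot and M.~R\"ockner.
\emph{A Concise Course on Stochastic Partial Differential Equations}.
Springer, 2007.

\bibitem[Revuz and Yor(1999)]{revuz1999}
D.~Revuz and M.~Yor.
\emph{Continuous Martingales and Brownian Motion}.
Springer, third edition, 1999.

\bibitem[Stroock and Varadhan(1979)]{stroock1979}
D.~W. Stroock and S.~R.~S. Varadhan.
\emph{Multidimensional Diffusion Processes}.
Springer, 1979.

\end{thebibliography}

\appendix

\section{Proofs}

\subsection{Strong solutions}\label{app: strong}

\begin{theorem}[Theorem~\ref{thm: main} restated]\label{thm: main app}
Under Assumptions~\ref{a: strong}--\ref{a: time}, $\widehat{\pbb}$ is a probability measure equivalent to $\pbb$, the process $\widehat{W}=W-\int\theta\dd s$ is a $Q$-Wiener process for $\widehat{\pbb}$, and \eqref{eq: conditioned} holds.
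\end{theorem}

The first step is to write $Z$ as a stochastic integral.

\begin{lemma}\label{lem: integral}
Under the same assumptions, $Z=1+M$, where $M(t)\coloneqq\int_0^t\langle b^*G,\mathrm{d}W\rangle_0$.
\end{lemma}

\begin{proof}
The process $N\coloneqq Z-M$ is a continuous local martingale with $N(0)=1$, so it suffices to show that $[N](T)=0$.
Let $G_n\coloneqq G(t_k)$ on $(t_k,t_{k+1}]$, and set
\begin{align*}
v(t)\coloneqq\int_0^t(1+\|f\|)\dd s,\qquad
I(t)\coloneqq\int_0^tb\dd W,\qquad
J_n(t)\coloneqq\int_0^t\langle b^*(G-G_n),\mathrm{d}W\rangle_0 .
\end{align*}
Then $\Delta_kM=\langle G(t_k),\Delta_kI\rangle+\Delta_kJ_n$.

Fix a path of $X$.
The segments between points of its graph form a compact subset of $[0,T]\times H$, being a continuous image of $[0,T]^2\times[0,1]$.
On this set $|\partial_th|$ and $\|\nabla h\|$ are bounded by some $C$, and $\nabla h$ is uniformly continuous.
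So, if $\ell_k$ is the segment from $(t_k,X(t_k))$ to $(t_{k+1},X(t_{k+1}))$, then
$\varepsilon_n\coloneqq\max_k\max_{p\in\ell_k}\|\nabla h(p)-G(t_k)\|\to0$.
The mean value theorem gives $p_k\in\ell_k$ with
\begin{align*}
\Delta_kZ=\partial_th(p_k)\,\frac Tn+\Big\langle\nabla h(p_k),\int_{t_k}^{t_{k+1}}f\dd s+\Delta_kI\Big\rangle .
\end{align*}
Subtracting $\Delta_kM$, we obtain
\begin{align}\label{eq: key}
|\Delta_kN|\le C\,\Delta_kv+\varepsilon_n\|\Delta_kI\|+|\Delta_kJ_n| .
\end{align}

We square the three terms and sum over $k$.
For the first, $\sum_k(\Delta_kv)^2\le v(T)\max_k\Delta_kv\to0$.
For the other two, fix $m\ge1$ and let
$\tau\coloneqq T\wedge\inf\{t:\|G(t)\|+\int_0^t\|b\|_{\HS}^2\dd s\ge m\}$.
The isometry, applied to the integrals stopped at $\tau$, gives
\begin{align}\label{eq: isometry}
\begin{split}
\ebb\Big[\one_{\{\tau=T\}}\sum_k\|\Delta_kI\|^2\Big]&\le\ebb\int_0^\tau\|b\|_{\HS}^2\dd s\le m,\\
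\ebb\Big[\one_{\{\tau=T\}}\sum_k|\Delta_kJ_n|^2\Big]&\le\ebb\int_0^\tau\|b\|_{\HS}^2\|G-G_n\|^2\dd s\to0 .
\end{split}
\end{align}
The limit follows by dominated convergence, since $G_n\to G$ and $\|G-G_n\|\le2m$ on $(0,\tau]$.
As $\varepsilon_n\to0$, we conclude that $\sum_k(\Delta_kN)^2\to0$ in probability on $\{\tau=T\}$.
Hence $[N](T)=0$ almost surely on this event, whose probability tends to one as $m\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: main app}]
Since $Z(T)>0$ and $\ebb[Z(T)]=Z(0)=1$, the measure $\widehat{\pbb}$ is a probability measure equivalent to $\pbb$.
Its density on $\fcal_t$ is $Z(t)$.

The coordinates $\widehat{W}_u=W_u-\int\langle\theta,u\rangle_0\dd s$ are continuous, adapted, linear in $u\in U_0$, and start at zero.
Fix $u$ and put $Y(t)\coloneqq\exp(i\widehat{W}_u(t)+t\|u\|_0^2/2)$.
Under $\pbb$ we have $\mathrm{d}Y=iY\dd\widehat{W}_u$, and Lemma~\ref{lem: integral} gives $\mathrm{d}[Z,W_u]=Z\langle\theta,u\rangle_0\dd t$.
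By the product rule,
\begin{align*}
\mathrm{d}(ZY)=Y\dd Z+iZY\big(\mathrm{d}W_u-\langle\theta,u\rangle_0\dd t\big)+iZY\langle\theta,u\rangle_0\dd t
=Y\dd Z+iZY\dd W_u .
\end{align*}
Thus $ZY$ is a local martingale.
It is a martingale, because $Y$ is bounded and the variables $Z(\sigma)=\ebb[Z(T)\mid\fcal_\sigma]$, for stopping times $\sigma\le T$, are uniformly integrable.
Therefore, for $s\le t$,
\begin{align*}
\widehat{\ebb}[Y(t)\mid\fcal_s]=\frac{\ebb[Z(t)Y(t)\mid\fcal_s]}{Z(s)}=Y(s).
\end{align*}
Dividing by $Y(s)$ gives \eqref{eq: wiener} for $\widehat{W}$ under $\widehat{\pbb}$, so $\widehat{W}$ is a $Q$-Wiener process.

Finally, every integrand $\Phi$ satisfies
\begin{align}\label{eq: substitution}
\int_0^t\Phi\dd W=\int_0^t\Phi\dd\widehat{W}+\int_0^t\Phi\theta\dd s,
\end{align}
where the first integral is taken under $\pbb$ and the second under $\widehat{\pbb}$.
For elementary $\Phi$, this is the definition of $\widehat{W}$.
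It passes to the limit because equivalent measures have the same convergence in probability, and $\theta\in L^2(0,T;U_0)$ almost surely.
Taking $\Phi=b$ turns \eqref{eq: strong} into \eqref{eq: conditioned}.
\end{proof}

\subsection{Mild solutions}\label{app: mild}

This extension uses two further standard facts.
First, the adjoint of a strongly continuous semigroup on a Hilbert space is strongly continuous \citep[Section 1.10]{pazy1983}.
Second, if real continuous local martingales $R_n$ start at zero and $[R_n](T)\to0$ in probability, then $R_n(T)\to0$ in probability \citep[Chapter IV]{revuz1999}.

\begin{proof}[Proof of Theorem~\ref{thm: mild}]
It suffices to prove that $Z=1+M$.
The proof of Theorem~\ref{thm: main app} then applies unchanged, with $\Phi(s)=S(t-s)b(s)$ on $[0,t]$ in \eqref{eq: substitution}.

Define $N$, $v$ and $\tau$ as in Lemma~\ref{lem: integral}, and let $L\coloneqq\sup_{r\le T}\|S(r)\|$.
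For $s\in(t_k,t_{k+1}]$, put
\begin{align*}
S_n(s)\coloneqq S(t_{k+1}-s),\qquad G_n(s)\coloneqq S_n(s)^*G(t_k).
\end{align*}
Then $G_n\to G$ pointwise on $(0,T]$ by the first fact, and $\|G-G_n\|\le(1+L)m$ on $(0,\tau]$.
Define $J_n$ as before with this $G_n$, and set
\begin{align*}
I_n(t)\coloneqq\int_0^tS_nb\dd W,\qquad x_k\coloneqq S(T/n)X(t_k),\qquad a_k\coloneqq h(t_{k+1},x_k)-Z(t_k).
\end{align*}
Equation \eqref{eq: mild}, the semigroup property and the definition of $G_n$ give
\begin{align*}
X(t_{k+1})-x_k=\int_{t_k}^{t_{k+1}}S_nf\dd s+\Delta_kI_n,\qquad
\Delta_kM=\langle G(t_k),\Delta_kI_n\rangle+\Delta_kJ_n .
\end{align*}

Fix a path.
The map $(r,s)\mapsto S(r)X(s)$ is uniformly continuous on $[0,T]^2$, so $\max_k\|x_k-X(t_k)\|\to0$.
The points
\begin{align*}
\big(t,\ \lambda S(r)X(s)+(1-\lambda)X(s')\big),\qquad t,r,s,s'\in[0,T],\quad\lambda\in[0,1],
\end{align*}
form a compact set, on which $h$ and $\nabla h$ are uniformly continuous and $\|\nabla h\|$ is bounded by some $C$.
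This set contains the graph of $X$ and the segments $\ell_k$ from $(t_{k+1},x_k)$ to $(t_{k+1},X(t_{k+1}))$.
Defining $\varepsilon_n$ with these segments, we get $\varepsilon_n\to0$ and $\max_k|a_k|\to0$.

Now $\Delta_kZ-a_k$ is the increment of $h$ along $\ell_k$, on which time is constant.
By the mean value theorem, $\rho_k\coloneqq\Delta_kN-a_k$ satisfies the analogue of \eqref{eq: key},
\begin{align*}
|\rho_k|\le CL\,\Delta_kv+\varepsilon_n\|\Delta_kI_n\|+|\Delta_kJ_n| .
\end{align*}
The estimates \eqref{eq: isometry} hold with $I_n$ in place of $I$ and an extra factor $L^2$ in the first line.
Hence $\sum_k\rho_k^2\to0$ in probability on each event $\{\tau=T\}$, and so on $\Omega$.
Write
\begin{align*}
\sum_k(\Delta_kN)^2=\sum_k\rho_k\,\Delta_kN+\sum_ka_k\,\Delta_kN .
\end{align*}
The left-hand side converges in probability to $[N](T)$, so the first sum on the right tends to zero in probability by Cauchy--Schwarz.
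Since $a_k$ is $\fcal_{t_k}$-measurable, the second sum is the integral of a predictable step process against $N$.
This integral has quadratic variation at most $\max_ka_k^2\,[N](T)\to0$, so it tends to zero in probability by the second fact.
Thus $[N](T)=0$, and $Z=1+M$.
\end{proof}

\end{document}
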